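# The Price of Credibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Oh, Wang and Wiens call a model *credible* if it favors the features an expert knows to be relevant and still predicts as well as other models. We determine how far these two demands are compatible in Gaussian linear regression with an arbitrary design. We give a wrapper that turns **any** learner into one that, with probability $1-\alpha$, uses only the expert's features whenever they suffice. It needs no additional data. Let $r$ be the rank of the remaining features after the expert's are regressed out. At $\alpha=1/(2r)$, the wrapper adds $O(\sigma^2r^{1/4}\log^{5/4}r/n)$ to the mean squared prediction error, whether or not the expert is right. This is optimal up to a constant for every design, whereas testing the expert first costs at least order $\sigma^2\sqrt r/n$. We find the optimal rate for all smaller $\alpha$ and extend it to experts who miss some features. Even at $\alpha=1/2$, the price grows at least like $r^{1/6}$, up to logarithms. Finally, any convex regularizer can be matched, up to a factor $1+\eta$ and a dimension-free term, by a model whose EYE penalty is at most that of the truth.

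## 1 Introduction

Practitioners ask two things of a model. It should predict well, and its reasons should agree with what they already know. Wang et al. [1] combined these into the notion of credibility. Their *structure constraint* asks for weights that are dense on known features and sparse on unknown ones. Their *performance constraint* asks that accuracy not suffer, even when the expert is wrong. They proposed the expert yielded estimates (EYE) penalty and proved structural properties of it. The performance constraint was supported by experiments only, and they left open what the optimal route to credibility is.

Informally, the difficulty is that a learner can profit from a feature before there is enough evidence to show that the feature is needed. A credible learner must forgo that profit. We ask how large it can be. The competing learner is unrestricted, since it may be a LASSO, a forest, or a network carrying knowledge from other data.

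Our main contributions are:

- a black-box wrapper, expert arbitration by renoising (EAR), that imposes the structure constraint on any learner, with leading constant one in the risk;
- a matching lower bound for every design and every $\alpha\le 1/(2r)$;
- a polynomial lower bound at every confidence level $\alpha\le1/2$;
- a dimension-free guarantee against convex regularizers that covers partly correct experts and other forms of knowledge.

Section 2 discusses earlier work. Section 3 gives the definitions, methods and theorems. Section 4 describes the cases behind the lower bounds, and Section 5 discusses limitations. Proofs are in the Appendix.

**Table 1.** Routes to credibility at $\alpha=1/(2r)$. Excess risk is in units of $\sigma^2/n$.

| Method | Competes with | Excess risk |
|---|---|---|
| EYE penalty [1] | other penalties, empirically | no guarantee |
| Test first (§3.2) | any learner | $\asymp\sqrt{r\log r}$ |
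| EAR (§3.3) | any learner | $\asymp r^{1/4}\log^{5/4}r$, optimal |
| EYE refit (Theorem 4) | any convex penalty | $\eta\cdot\text{risk}+O(\log r/\eta)$, $\eta\le1$ |

## 2 Related Work

Expert knowledge has been used to guide feature selection through penalties [1] and through orderings of the variables [2]. These works do not guarantee accuracy relative to an arbitrary competitor.

Closest to our question is the conflict between selection and prediction. Yang [3] and Leeb and Pötscher [4] showed that, in fixed dimension, consistent selection forces the maximal scaled risk to diverge. Bickel [5] and Armstrong et al. [6] study the cost of doing well on a submodel. These works compare worst-case risks. We compare with an arbitrary learner at every parameter value. For bounded $r$, our price is of order $\log(1/\alpha)$, which is the classical conflict. To our knowledge, its growth with $r$ is new.

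The radius $r^{1/4}$ is familiar from minimax testing [7, 8]. A pretest pays the square of that radius in squared error. We show that the optimal price is, up to a logarithm, the radius itself.

Baraud et al. [9] select among arbitrary estimators without new data, with a multiplicative constant and terms that depend on approximating subspaces. Bellec [10] obtains leading constant one for affine estimators. Neither controls which features are used.

We borrow several tools. Splitting a response by adding noise is data fission [11]. Our evidence statistic is a CUSUM [12] built from bets, as in e-detectors [13], and its potential comes from prediction with expert advice [14]. Our choice of a smallest adequate model follows Lepski [15]. The lower bounds use random codes at capacity [16], the random energy model [17], and a theorem of Bao and Wang [18]. Theorem 4 refits a denoised response, as in [19], and exploits an ordered family, as in [20].

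## 3 Proposed Approach

We define the price of credibility in 3.1, examine a naïve approach in 3.2, introduce EAR in 3.3, and state the results in 3.4.

### 3.1 Definition and Notation

We observe $y=\mu+\sigma\xi$, where $\mu=X\theta$, the design $X$ is fixed, and $\xi\sim N(0,I_n)$. The noise level is known, and we set $\sigma=1$. The expert marks a subset $\mathcal K$ of the features $\mathcal D$ as known. There are $d=|\mathcal D\setminus\mathcal K|$ unknown features.

For $S\subseteq\mathcal D\setminus\mathcal K$, let $V_S$ be the span of the columns in $\mathcal K\cup S$. Let $V$ be the span of all columns, and assume
$$r=\dim V-\dim V_\emptyset\ge1 .$$
We write $\Pi_W$ for the projection onto a subspace $W$, and $V\ominus W$ for $V\cap W^\perp$. For $m\in V$, the number of unknown features needed to express $m$ is
$$s(m)=\min\{|S|:m\in V_S\}\le r .$$

A *learner* $A$ is a measurable, possibly randomized, map from $y$ to a fitted vector. Its risk is $R(A,\mu)=\mathbb E\|A(y)-\mu\|^2$. Multiplying by $\sigma^2/n$ gives the mean squared prediction error. Projecting onto $V$ only lowers the loss, so we take $A(y)\in V$. The letters $c,C$ denote positive absolute constants.

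Given a fit $m$, choose weights using a smallest set $S$, and then minimize $\|\theta_{\mathcal K}\|_2$. Identical known features receive equal weights. An unknown copy of a known feature receives none, and at most one of several identical unknown features is used. Thus the structure constraint of [1] is free for perfectly correlated features. The statistical problem is to avoid unknown features that change the fit but are not needed.

**Definition.** Let $0\le s\le d$. A learner $\hat\mu$ is *$(s,\alpha)$-credible* with excess $P$ over a benchmark learner $A$ if:

1. (*structure constraint*) whenever $s(\mu)\le s$, we have $\mathbb P_\mu\{s(\hat\mu)\le s(\mu)\}\ge1-\alpha$;
2. (*performance constraint*) $R(\hat\mu,\mu)\le R(A,\mu)+P$ for **every** $\mu\in V$.

The *price of credibility* $\mathcal P(s,\alpha)$ is the infimum of the $P$ for which every benchmark admits such a learner.

For $s=0$, the learner must use only the expert's features whenever they suffice. Taking $\alpha\le1/(2r)$ keeps the expected number of superfluous features at most $1/2$.

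Throughout, put
$$\ell=\log\frac1\alpha,\qquad \rho^2=\max\{\sqrt{r\ell},\,\ell\},\qquad \kappa=s\log\frac{ed}{s},$$
with $\kappa=0$ when $s=0$, and
$$\psi=\min\{\rho\ell,\rho^2\}\asymp\begin{cases}r^{1/4}\ell^{5/4},&\ell\le r^{1/3},\\ \sqrt{r\ell},&r^{1/3}\le\ell\le r,\\ \ell,&\ell\ge r.\end{cases}$$

### 3.2 A Naïve Approach: Test the Expert First

The EYE penalty alone does not meet the performance constraint. Let $X=I_n$, let the expert mark every feature, and let $\theta$ have a single nonzero entry $\sqrt n$. EYE is then the $\ell_2$ norm and returns a multiple of $y$. Its risk is of order $n$, while that of the LASSO is $O(\log n)$.

A natural repair is to test whether $\mu\in V_\emptyset$ and to run the benchmark if the test rejects. Any level-$\alpha$ test chosen without regard to the benchmark leads to an excess of at least $\rho^2/64\gtrsim\sqrt r$ over some benchmark (Appendix A.3).

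One could instead validate the benchmark on held-out data. However, an arbitrary learner may perform much worse on slightly less data. We need a way to validate the benchmark that still credits it with the whole sample.

### 3.3 Expert Arbitration by Renoising (EAR)

We add noise to the response in small steps and then replay the steps in reverse. At each step, the benchmark bets on the information about to be restored. Its winnings are evidence against the expert. The replay is nearly stationary, so the gain at the last step, which uses all the data, can be compared with the gain at a typical step.

**The switch.** The inputs are $z\sim N(\nu,I)$, a measurable function $g$ with $\|g\|\le G$, where $G\ge1$, a tolerance $\delta\in[0,G]$, and a level $\beta\in(0,1)$. Set
$$T=\lceil25G^4\rceil,\quad t=1/T,\quad h=\sqrt{8t},\quad a=(1+h^2)^{-1/2},\quad b=ha,\quad\gamma=\beta/T .$$

1. Draw $N$ uniformly from $\{0,\dots,T-1\}$. With $z_0=z$ and independent standard Gaussian vectors $\xi_k$, compute
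$$z_k=az_{k-1}+b\xi_k,\qquad w_k=bz_{k-1}-a\xi_k\qquad(k=1,\dots,N).$$
2. Start at $U=1$. For $k=N,\dots,1$, replace $U$ by $\max\{1,Ue^{\zeta_k}\}$, where
$$\zeta_k=\tfrac h4\langle g(z_k),w_k\rangle-\tfrac{3t}4\|g(z_k)\|^2-2t\delta^2 .$$
3. Return $0$ with probability $1/(1+\gamma U)$. Otherwise return $g(z)$.

**The wrapper.** Fix the random seed of $A$. Draw $e_1,e_2,e_3$ independently from $N(0,3I)$, and put $y^i=y+e_i-\bar e$. The $y^i$ are independent $N(\mu,3I)$ vectors whose average is $y$. Change units so that each has covariance $I$, and set
$$\ell'=\log(3/\alpha),\quad\tau=4s+3(\kappa+\ell'),\quad\delta=3\sqrt\tau,\quad G^2=8\big(\sqrt{r\ell'}+\delta^2\big).$$

1. *Select.* Let $\mathrm{RSS}(S)=\mathrm{dist}^2(y^1,V_S)$. Let $\hat S$ be a smallest set with $\mathrm{RSS}(\hat S)\le\min_{|S|\le s}\mathrm{RSS}(S)+\tau$. Put $W=V\ominus V_{\hat S}$.
2. *Screen.* If $\|\Pi_Wy^2\|^2>\dim W+G^2/2$, return $A(y)$.
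3. *Arbitrate.* Otherwise return $\Pi_{V_{\hat S}}A(y)+\hat\nu$. If $\ell>\rho$, take $\hat\nu=0$. If $\ell\le\rho$, let $\hat\nu$ be the output of the switch in $W$, with $z=\Pi_Wy^3$ and $\beta=\alpha/3$. Here $g(x)$ is the projection onto the ball of radius $G$ of
$$\Pi_WA\Big(\tfrac13\big(y^1+y^2+(I-\Pi_W)y^3+x\big)\Big).$$

The final fit always uses $A$ evaluated on the original response. EAR calls $A$ at most $C(\rho^2+\kappa)^2$ times. For $s=0$, the rest is linear algebra and Gaussian sampling.

### 3.4 Properties

**Every learner can be made credible.**

**Theorem 1.** *Let $\alpha\le1/(2r)$. For every design, expert set and benchmark, EAR is $(s,\alpha)$-credible with excess at most $C(\psi+\kappa)$.*

The bound does not depend on the number of known features, the degree of collinearity, or the size of the signal.

**EAR is optimal.**

**Theorem 2.** *(a) For every design and expert set, and all $\alpha\le1/(2r)$, we have $\mathcal P(s,\alpha)\ge c\psi$. In particular,*
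$$\mathcal P(0,\alpha)\asymp\min\{\rho\ell,\rho^2\}.$$
*(b) For all integers $s,k\ge1$, there is a design with $d=s2^k$ and $r=s(k+1)$ such that $\mathcal P(s,\alpha)\ge c\kappa$ for all $\alpha\le1/2$.*

Thus the first term of Theorem 1 is necessary for every design, and the second is necessary in the worst case.

**Lowering the confidence does not remove the price.**

**Theorem 3.** *For every design and expert set, and all $\alpha\le1/2$,*
$$\mathcal P(s,\alpha)\ge\frac{c\,r^{1/6}}{\log^3(2r)} .$$

For $s=0$ and fixed $\alpha$, the price therefore lies between $r^{1/6}$ and $r^{1/4}$, up to logarithms.

**Against convex regularizers, credibility is nearly free.** A *credibility score* is a convex function $F\ge0$ of the weights, with $F(0)=0$, that is finite and attains its minimum on each nonempty set $\{\theta:X\theta=m\}$. Examples include $\|\theta_{\mathcal D\setminus\mathcal K}\|_1$, the total violation of sign or order constraints, and
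$$\mathrm{eye}(\theta)=\|\theta_{\mathcal D\setminus\mathcal K}\|_1+\sqrt{\|\theta_{\mathcal D\setminus\mathcal K}\|_1^2+\|\theta_{\mathcal K}\|_2^2}.$$
Let $J$ be a convex penalty such that $\frac12\|y-X\theta\|^2+\lambda J(\theta)$ has a minimizer for all $y$ and $\lambda\ge1$. Let $A_J$ be the fit at $\lambda=1$.

**Theorem 4.** *For every such $F$ and $J$, every $\eta>0$ and every $\alpha\in(0,1)$, there are learned weights $\hat\theta$ such that, for all $\theta$,*
$$\mathbb P\{F(\hat\theta)\le F(\theta)\}\ge1-\alpha,\qquad R(X\hat\theta,\mu)\le(1+\eta)R(A_J,\mu)+4\Big(1+\frac1\eta\Big)(\ell+1).$$

The learned model is thus at least as credible as the truth, however accurate the expert is. The procedure runs the regularizer once and then follows the $F$-constrained regression path on its fitted values (Appendix A.6).

## 4 Synthetic Hard Cases

Each lower bound uses a prior on $\mu$ and takes the posterior mean as the benchmark.

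### 4.1 A Code at Capacity

For Theorem 2(a), the signal is a random codeword of length about $\rho$ in the unknown directions. Its log-likelihood fluctuates on a scale of at most $\rho$. We choose the number of codewords so that, with probability of order at least $\min\{1,\ell/\rho\}$, the right codeword is identifiable but the evidence against the expert is below $\ell$. On this event a credible learner gives up order $\rho^2$.

### 4.2 A Spike at Its Phase Transition

At fixed $\alpha$, the previous event is rare enough for the learner to overrule the expert on it. Theorem 3 needs a gain that is typical. A critically spiked $N\times N$ matrix provides a gain of $N^{1/3}$, with a likelihood ratio that is at most polynomial in $N$. We hide the spike among many nearly independent candidates to bring that ratio down to a constant. This costs only logarithmic factors in the gain and the dimension.

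### 4.3 Many Similar Unknown Features

For Theorem 2(b), each of $s$ groups contains many correlated unknown features, one of which is relevant. The benchmark averages over the plausible candidates. A credible learner must commit to one in each group.

## 5 Discussion & Conclusion

The two constraints of [1] can be met together against any competitor, at an additive cost that vanishes like $n^{-3/4}$, up to logarithms, when $s=0$ and $\alpha=1/(2r)$. This cost cannot be avoided. Attaining it requires consulting the competitor when deciding whether to overrule the expert.

There are several limitations. We have not determined the exponent at fixed $\alpha$, which lies between $1/6$ and $1/4$. The results concern fixed designs and Gaussian noise of known variance, so they do not cover logistic loss. For $s>0$, the selection step searches over subsets. The hard benchmarks are Bayes rules built for the proofs, and Theorem 4 shows that familiar learners can be much cheaper to match. We report no experiments.

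## References

[1] J. Wang, J. Oh, H. Wang, J. Wiens. Learning credible models. *KDD*, 2018.

[2] B. Stokell, R. Shah. High-dimensional regression with potential prior information on variable importance. arXiv:2109.11281.

[3] Y. Yang. Can the strengths of AIC and BIC be shared? *Biometrika*, 2005.

[4] H. Leeb, B. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics*, 2008.

[5] P. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. *Recent Advances in Statistics*, 1983.

[6] T. Armstrong, P. Kline, L. Sun. Adapting to misspecification. arXiv:2305.14265.

[7] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[8] G. Blanchard, A. Carpentier, M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.

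[9] Y. Baraud, C. Giraud, S. Huet. Estimator selection in the Gaussian setting. arXiv:1007.2096.

[10] P. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 2018.

[11] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. *JASA*, 2025.

[12] E. Page. Continuous inspection schemes. *Biometrika*, 1954.

[13] J. Shin, A. Ramdas, A. Rinaldo. E-detectors: a nonparametric framework for sequential change detection. *New England J. Statist. Data Sci.*, 2024.

[14] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[15] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[16] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.

[17] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

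[18] Z. Bao, D. Wang. Eigenvector distribution in the critical regime of BBP transition. *Probab. Theory Related Fields*, 2022. arXiv:2009.13143.

[19] D. Paul, E. Bair, T. Hastie, R. Tibshirani. "Preconditioning" for feature selection and regression in high-dimensional problems. *Ann. Statist.*, 2008.

[20] A. Kneip. Ordered linear smoothers. *Ann. Statist.*, 1994.

[21] L. Birgé. An alternative point of view on Lepski's method. *State of the Art in Probability and Statistics*, 2001.

[22] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[23] R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.

## A Appendix

We use four published results.

- **Chi-square tails** [21, Lemma 8.1]. If $Z=\|z\|^2$ with $z\sim N(\nu,I_k)$ and $\Delta=\|\nu\|$, then each of the following events has probability at most $e^{-x}$:
$$Z>k+\Delta^2+2\sqrt{(k+2\Delta^2)x}+2x,\qquad Z<k+\Delta^2-2\sqrt{(k+2\Delta^2)x}.$$
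- **Hypercontractivity** [22, Ch. 11]. If $Y,Y'$ are jointly Gaussian standard vectors with cross-covariance $\epsilon I$, where $0\le\epsilon\le1$, then $\mathbb P(Y\in E,Y'\in E)\le\mathbb P(Y\in E)^{2/(1+\epsilon)}$.
- **Sudakov–Fernique** [23, §2.2]. Of two separable Gaussian processes with the same mean function, the one with smaller increment variances has the smaller expected supremum.
- **Critical eigenvector** [18, Theorems 2 and 4]. Let $Z$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}Z^2/2}$. Let $x$ be a unit vector and $v$ the top unit eigenvector of $Z+\sqrt Nxx^*$. Then $N^{1/3}|v^*x|^2$ converges in law to a nondegenerate limit.

### A.1 The Switch

**Lemma 5.** *Let $\hat\nu$ be the output of the switch, and let $\Lambda=\log(1+T/\beta)$.*

*(a) If $\|\nu\|\le\delta$, then $\mathbb P(\hat\nu\ne0)\le\beta$.*

*(b) If $\|\nu\|\le G$, then*
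$$\mathbb E\|\hat\nu-\nu\|^2\le\mathbb E\|g(z)-\nu\|^2+2\delta^2+1+(1+2\|\nu\|)\Lambda .$$

*Proof.* Fix $N$ and write $\nu_k=a^k\nu$. Each renoising step is an orthogonal transformation. Hence $z_N,w_N,\dots,w_1$ are independent, with $w_k\sim N(h\nu_k,I)$. Since $z_{k-1}=az_k+bw_k$, both $z_k$ and the value of $U$ before update $k$ are functions of $z_N,w_N,\dots,w_{k+1}$. Let $\mathbb E_k$ be expectation given these variables. With $g_k=g(z_k)$ and $h^2=8t$,
$$\log\mathbb E_ke^{\zeta_k}=2t\langle g_k,\nu_k\rangle-\tfrac t2\|g_k\|^2-2t\delta^2,\tag{1}$$
$$\log\mathbb E_ke^{-\zeta_k}=-t\big(2\langle g_k,\nu_k\rangle-\|g_k\|^2-2\delta^2\big).\tag{2}$$
Let $U_N$ be the final value of $U$ in a run of length $N$.

(a) The right side of (1) is at most $-\frac t2(\|g_k\|-2\delta)^2\le0$. Since $\max\{1,x\}\le1+x$, we get $\mathbb EU_N\le N+1\le T$. The switch chooses $g(z)$ with probability at most $\gamma\,\mathbb EU_N\le\beta$.

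(b) Put
$$\Gamma=2\langle g(z),\nu\rangle-\|g(z)\|^2,\qquad\omega=\frac1{1+\gamma U_N}.$$
Since $\Gamma=\|\nu\|^2-\|g(z)-\nu\|^2$, the excess risk given $N$ is $\mathcal E_N=\mathbb E_\nu[\omega\Gamma]$.

Define $\Psi(U)=\log(\gamma+1/U)$ and $H_N(\nu)=\mathbb E_\nu\Psi(U_N)$. For $U\ge1$, the values of $\Psi$ lie in an interval of length $\Lambda$.

Consider a run of length $N+1$ whose input has mean $\nu/a$. In that run $z_1\sim N(\nu,I)$. So $z_1$ and the value of $U$ before the last update have the same joint law as $(z,U_N)$ under $\nu$. The last update gives a value $U'$ with $1/U'\le e^{-\zeta_1}/U$. By $\log(1+x)\le x$,
$$\Psi(U')-\Psi(U)\le\frac{e^{-\zeta_1}-1}{1+\gamma U}.$$
Taking expectations and using (2),
$$H_{N+1}(\nu/a)-H_N(\nu)\le\mathbb E_\nu\big[\omega\,(e^{-t(\Gamma-2\delta^2)}-1)\big].$$
We have $|\Gamma-2\delta^2|\le5G^2$ and $25G^4t\le1$. Since $e^{-x}-1\le-x+x^2$ for $|x|\le1$, the right side is at most $-t(\mathcal E_N-2\delta^2-1)$.

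The total variation distance between $N(\nu/a,I)$ and $N(\nu,I)$ is at most $(a^{-1}-1)\|\nu\|/2\le2t\|\nu\|$. The switch does not depend on $\nu$, so
$$|H_{N+1}(\nu/a)-H_{N+1}(\nu)|\le2t\Lambda\|\nu\|.$$
Combining these bounds,
$$t\,\mathcal E_N\le H_N(\nu)-H_{N+1}(\nu)+t\big(2\Lambda\|\nu\|+2\delta^2+1\big).$$
Sum over $N=0,\dots,T-1$. The left side becomes the excess risk, and the telescoping terms total at most $\Lambda$. ∎

### A.2 Proof of Theorem 1

We work in the units of the wrapper. This changes all risks by a factor of three.

**Structure.** Suppose $\mu\in V_{S^*}$ with $|S^*|=s(\mu)\le s$. For $|S|\le s$, let $Q_S$ project onto $V_{S\cup S^*}\ominus V_\emptyset$, which has dimension at most $2s$. There are at most $e^\kappa$ such sets. The chi-square bound gives $\mathbb P(\chi^2_k>2k+3x)\le e^{-x}$. So with probability at least $1-\alpha/3$,
$$\|Q_S(y^1-\mu)\|^2\le\tau\quad\text{for all }|S|\le s .$$
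On this event, for every such $S$,
$$\mathrm{RSS}(S^*)-\mathrm{RSS}(S)\le\mathrm{RSS}(S^*)-\mathrm{RSS}(S\cup S^*)\le\tau .$$
Thus $S^*$ is eligible in the selection step, and $|\hat S|\le s(\mu)$.

Let $Q$ project onto $V_{\hat S\cup S^*}\ominus V_{\hat S}$. Then
$$\|Qy^1\|^2=\mathrm{RSS}(\hat S)-\mathrm{RSS}(\hat S\cup S^*)\le2\tau .$$
Therefore $\nu=\Pi_W\mu=Q\mu$ satisfies $\|\nu\|\le\sqrt{2\tau}+\sqrt\tau\le\delta$.

Condition on such a $y^1$. Since $\delta^2\ge27\ell'$,
$$\delta^2+2\sqrt{(r+2\delta^2)\ell'}+2\ell'\le2\sqrt{r\ell'}+2\delta^2\le G^2/2 .$$
So the screen returns $A(y)$ with probability at most $\alpha/3$.

Given $y^1$, $y^2$ and $(I-\Pi_W)y^3$, the function $g$ is fixed and $z\sim N(\nu,I_W)$. By Lemma 5(a), $\hat\nu\ne0$ with probability at most $\alpha/3$. Outside these three failure events, the output lies in $V_{\hat S}$ with $|\hat S|\le s(\mu)$.

**Performance.** Now let $\mu\in V$ be arbitrary. Condition on $y^1$, and put $\nu=\Pi_W\mu$ and $\Delta=\|\nu\|$. The output differs from $A(y)$ only when the third step is reached, and only in $W$.

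*Case $\Delta>G$.* The extra loss is at most $(\Delta+G)^2\le4\Delta^2$. By the lower chi-square tail, the third step is reached with probability at most
$$\exp\Big(-\frac{\Delta^4}{16(r+2\Delta^2)}\Big)\le\max\big\{e^{-\Delta^4/(32r)},\,e^{-\Delta^2/64}\big\}.$$
Since $\Delta^4\ge64r\log r$, we have
$$\Delta^2e^{-\Delta^4/(32r)}\le r^{-1}\Delta^2e^{-\Delta^4/(64r)}\le C.$$
Also $\Delta^2e^{-\Delta^2/64}\le C$. The expected extra loss is therefore at most $C$.

*Case $\Delta\le G$ and $\ell>\rho$.* The extra loss is at most $\Delta^2\le G^2\le C(\rho^2+\kappa)$, and $\psi=\rho^2$.

*Case $\Delta\le G$ and $\ell\le\rho$.* Here $\psi=\rho\ell$. Projection onto the ball of radius $G$ does not increase the distance to $\nu$. By Lemma 5(b), the expected extra loss is at most $C(\delta^2+G\Lambda)$, where
$$\delta^2\asymp\kappa+\ell,\qquad G^2\asymp\rho^2+\kappa,\qquad\Lambda\le C(\ell+\log G).$$
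If $\kappa\le\rho^2$, then $G\asymp\rho$, and $\Lambda\le C\ell$ because $\ell\ge\log(2r)$. The bound is $C(\kappa+\rho\ell)$. If $\kappa>\rho^2$, then $G^2\asymp\kappa$, and $\Lambda\le CG$ because $\ell\le\rho$. The bound is $C\kappa$. ∎

### A.3 Proof of Theorem 2(a)

**Reduction.** Identify $V\ominus V_\emptyset$ with $\mathbb R^r$, and let $z$ be the projection of $y$ onto it. Let $\pi$ be a compactly supported prior on this space. Take its posterior mean $m(z)$ as the benchmark.

For a learner $\hat\mu$ meeting the structure constraint, put $\varphi(z)=\mathbb P(\hat\mu\notin V_\emptyset\mid z)$. This function does not depend on $\mu\in\mathbb R^r$, and the constraint at $\mu=0$ gives $\mathbb E_0\varphi\le\alpha$. The excess risk averaged over $\pi$ equals $\mathbb E_\pi\|\hat\mu-m\|^2$. Since $m\perp V_\emptyset$,
$$\mathcal P(s,\alpha)\ge\inf_{0\le\varphi\le1,\ \mathbb E_0\varphi\le\alpha}\ \mathbb E_\pi\big[\|m\|^2(1-\varphi)\big].\tag{3}$$

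Take $\pi$ to be a point mass at a unit vector. Cauchy–Schwarz gives $(\mathbb E_0[1-\varphi])^2\le e\,\mathbb E_\pi[1-\varphi]$. Hence
$$\mathcal P(s,\alpha)\ge\frac1{4e}\qquad(\alpha\le1/2).\tag{4}$$
If $\ell<23$, then $r$ and $\psi$ are bounded, and (4) proves the claim. It remains to treat $\ell\ge23$.

**A hidden cube.** Let $B=\rho/4$. Let $\mu$ be uniform on $\{\pm B/\sqrt r\}^r$ and $z\sim N(\mu,I)$. Write $L_\mu(z)=e^{\langle\mu,z\rangle-B^2/2}$, and let $L$ be its average over the cube. Then
$$\mathbb E_0L^2=\cosh(B^2/r)^r\le\exp\big(\min\{B^4/(2r),B^2\}\big)\le e^{\ell/16}.\tag{5}$$
By Markov's inequality, $\mathbb P(L(z)>e^{\ell/8})\le e^{-\ell/16}\le1/4$.

The function $i(\mu,z)=\log(L_\mu(z)/L(z))$ is $2B$-Lipschitz in $z$. By symmetry, its law given $\mu$ is the same at every vertex. The Gaussian Poincaré inequality bounds its variance by $4B^2$. So with probability at least $3/4$, it lies in a fixed interval of length $8B=2\rho$.

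Cover that interval by $\lceil16\rho/\ell\rceil$ intervals of length $\ell/8$. For some $v$, the event
$$E=\{(\mu,z):L(z)\le e^{\ell/8},\ v\le i(\mu,z)\le v+\ell/8\}$$
has probability
$$p\ge\tfrac1{34}\min\{1,\ell/\rho\}\ge\tfrac1{34}r^{-1/4}\ge\tfrac1{34}\alpha^{1/4}.$$

**The code.** Draw $M=\lceil e^v/8\rceil$ independent vertices $\mu_1,\dots,\mu_M$. Define
$$E_j=\Big\{z:(\mu_j,z)\in E,\ \ \sum_{k\ne j}L_{\mu_k}(z)\le\tfrac14L_{\mu_j}(z)\Big\}.$$
For fixed $(\mu_j,z)\in E$, the sum has mean $(M-1)L(z)\le L_{\mu_j}(z)/8$ over the other codewords. By Markov's inequality and averaging, some codebook satisfies
$$\frac1M\sum_j\mathbb P_{\mu_j}(E_j)\ge p/2 .$$

Fix this codebook, and let $\pi$ choose an index uniformly. On $E_j$, index $j$ has posterior probability at least $4/5$. So the sets $E_j$ are disjoint, and $\|m\|\ge3B/5$ on each. Also $L_{\mu_j}/M\le8e^{\ell/4}$ on $E_j$. Every $\varphi$ allowed in (3) therefore satisfies
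$$\frac1M\sum_j\mathbb E_{\mu_j}[\varphi\,1_{E_j}]\le8e^{\ell/4}\,\mathbb E_0\varphi\le8\alpha^{3/4}\le p/4,$$
where the last step uses $\ell\ge23$. By (3),
$$\mathcal P(s,\alpha)\ge\Big(\frac{3B}5\Big)^2\frac p4\ge c\rho^2\min\{1,\ell/\rho\}=c\psi .\qquad∎$$

**The claim in Section 3.2.** Suppose $\varphi$ is fixed before the benchmark, with $\alpha\le1/2$. By (5), which holds for every $\ell$, we have $\mathbb E_0[L\varphi]\le\alpha^{15/32}<3/4$. So at some vertex $\mu_0$, the fit lies in $V_\emptyset$ with probability at least $1/4$. The excess over the constant benchmark $\mu_0$ is then at least $B^2/4=\rho^2/64$.

### A.4 Proof of Theorem 3

By (4), we may assume that $r$ is large.

**One spike.** Let $\mathbb H$ be the $N^2$-dimensional space of Hermitian matrices, with inner product $\operatorname{tr}(AB)$. Under $\mathbb P_0$, let $Y$ be standard Gaussian in $\mathbb H$. Under $\mathbb P_1$, add $\sqrt Nxx^*$, where $x$ is uniform on the complex unit sphere. Let $L=d\mathbb P_1/d\mathbb P_0$. The posterior mean of the spike is $m=\nabla L/L$, which is positive semidefinite.

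For independent $x,x'$, the variable $|x^*x'|^2$ has law $\mathrm{Beta}(1,N-1)$. Since $e^u(1-u)\le1$,
$$\mathbb E_0L^2=(N-1)\int_0^1e^{Nu}(1-u)^{N-2}\,du\le e^2N .$$

Let $v$ be the top eigenvector of $Y$. By the theorem of Bao and Wang, there is $c_0>0$ such that, for large $N$, the event $\{|v^*x|^2\ge c_0N^{-1/3}\}$ has $\mathbb P_1$-probability at least $4c_0$. Its conditional probability given $Y$ is then at least $2c_0$ with probability at least $2c_0$. For those $Y$,
$$\|m\|\ge v^*mv\ge2c_0^2N^{1/6}.$$

Moreover, $\mathbb P_1(L<c_0/2)\le c_0/2$ and $\mathbb P_1(L>2e^2N/c_0)\le c_0/2$. Divide the remaining range of $L$ into $O(\log N)$ dyadic intervals. For some $\lambda\le CN$, the set
$$E=\{\lambda\le L\le2\lambda,\ \|m\|\ge2c_0^2N^{1/6}\}$$
has $\mathbb P_1(E)\ge c/\log N$. Hence $p=\mathbb P_0(E)\ge c/(\lambda\log N)\ge N^{-2}$ for large $N$, and
$$\|\nabla L\|\ge c\lambda N^{1/6}\ge\frac{cN^{1/6}}{p\log N}\quad\text{on }E.\tag{6}$$

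**Hiding the spike.** Let $M=\lceil20/p\rceil$ and $\epsilon=1/(100\log N)$. We need unit vectors $u_1,\dots,u_M\in\mathbb R^k$ with pairwise inner products in $[0,\epsilon]$, where $k=O(\log^4N)$.

To construct them, let $D=\lceil\log_2M\rceil$ and take a prime $q\ge D/\epsilon$ with $q=O(D/\epsilon)$. Use the normalized indicators of the graphs of $M$ distinct polynomials of degree less than $D$ over $\mathbb F_q$. Two graphs share fewer than $D$ of their $q$ points, and $k=q^2$.

Choose $N\asymp\sqrt r/\log^2r$ so that $\mathbb R^k\otimes\mathbb H$ embeds in $\mathbb R^r$. Let $\pi$ be the law of $u_j\otimes\sqrt Nxx^*$, with $j$ uniform. Write the data as $(Y^{(1)},\dots,Y^{(k)})$, and put $Y_j=\sum_iu_{j,i}Y^{(i)}$. The likelihood ratio and its gradient are
$$\bar L=\frac1M\sum_jL(Y_j),\qquad\nabla\bar L=\frac1M\sum_ju_j\otimes\nabla L(Y_j).$$
The terms of the last sum have nonnegative inner products, because the $u_j$ do and the matrices are positive semidefinite. By (6), whenever some $Y_j$ lies in $E$,
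$$\|\nabla\bar L\|\ge cN^{1/6}/\log N .$$

Under $\mu=0$, the $Y_j$ are standard Gaussian with pairwise correlations in $[0,\epsilon]$. For $i\ne j$, hypercontractivity gives
$$\mathbb P_0(Y_i\in E,Y_j\in E)\le p^{2-2\epsilon}\le p^2N^{4\epsilon}\le1.05\,p^2.$$
By the second moment method,
$$\mathbb P_0(\text{some }Y_j\in E)\ge\frac{(Mp)^2}{Mp+1.05(Mp)^2}>0.9 .$$

Also $\mathbb P_0(\bar L>10)\le0.1$. So $\|\nabla\bar L\|^2/\bar L\ge cN^{1/3}/\log^2N$ with $\mathbb P_0$-probability at least $0.8$. The posterior mean under $\pi$ is $\nabla\bar L/\bar L$. For any $\varphi$ with $\mathbb E_0\varphi\le1/2$, the quantity in (3) is thus
$$\mathbb E_0\Big[\frac{\|\nabla\bar L\|^2}{\bar L}(1-\varphi)\Big]\ge0.3\cdot\frac{cN^{1/3}}{\log^2N}\ge\frac{c\,r^{1/6}}{\log^3r}.\qquad∎$$

### A.5 Proof of Theorem 2(b)

Take $\mathcal K=\emptyset$ and $s$ orthogonal blocks of dimension $k+1$. In each block, the features are $(\sqrt{sk},v)$ for $v\in\{\pm1\}^k$. The prior picks one feature uniformly in each block and gives it weight one, so $s(\mu)=s$. In each block, the posterior mean $m$ is $(\sqrt{sk},\tanh y_1,\dots,\tanh y_k)$. Put
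$$Z=\tfrac12\sum_i(1-|\tanh y_i|)^2,$$
where the sum runs over all $sk$ sign coordinates.

Consider a fit that uses at most $s$ features. If it leaves a block empty, its squared distance from $m$ is at least $sk\ge Z$. Otherwise it equals some $\lambda(\sqrt{sk},v)$ in each block. That block contributes at least
$$\sum_{i=1}^k\big[(\lambda-1)^2+(\lambda v_i-\tanh y_i)^2\big]\ge\tfrac12\sum_{i=1}^k(v_i-\tanh y_i)^2 .$$
In both cases the squared distance is at least $Z$.

The average excess risk is therefore at least $\mathbb E[Z\,1\{s(\hat\mu)\le s\}]$, and the indicated event has probability at least $1/2$. Each summand of $Z$ exceeds an absolute constant with probability at least $3/4$. So the expectation is at least $csk$, which is of order $\kappa$. ∎

### A.6 Proof of Theorem 4

Draw $e\sim N(0,I)$, and put $y'=y+\sqrt\eta\,e$ and $y''=y-e/\sqrt\eta$. These vectors are independent with mean $\mu$. Their covariances are $\lambda^2I$ and $vI$, where $\lambda^2=1+\eta$ and $v=1+1/\eta$.

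**The pilot fit.** Let $\bar m$ be the fit to $y'$ with penalty $\lambda J$. Write $y'=\mu+\lambda\xi'$, and define the convex function
$$q(u)=\inf\{J(\theta'):X\theta'=\mu+u\}-\langle\xi',u\rangle .$$
The error $u_\lambda=\bar m-\mu$ minimizes $\frac12\|u\|^2+\lambda q(u)$. The minimizer $u_1$ of $\frac12\|u\|^2+q(u)$ has the law of $A_J(y)-\mu$.

We have $-u_\lambda/\lambda\in\partial q(u_\lambda)$ and $-u_1\in\partial q(u_1)$. Monotonicity of $\partial q$ and Cauchy–Schwarz give
$$\big(\|u_\lambda\|-\|u_1\|\big)\big(\|u_\lambda\|/\lambda-\|u_1\|\big)\le0 .$$
Hence $\|u_\lambda\|\le\lambda\|u_1\|$, and
$$\mathbb E\|\bar m-\mu\|^2\le(1+\eta)R(A_J,\mu).\tag{7}$$

**The refit.** The function $f(m)=\min\{F(\theta'):X\theta'=m\}$ is finite and convex on $V$, hence continuous. For $t\ge0$, let $p_t$ be the projection of $\bar m$ onto $\{f\le t\}$, and let $\Delta_t=\|\bar m-p_t\|$. Let $\hat t$ be the least $t\ge0$ with
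$$\langle\bar m-p_t,\,y''-p_t\rangle\le\sqrt{2v\ell}\,\Delta_t .\tag{8}$$
It exists because $p_t$ is right-continuous and equals $\bar m$ for large $t$. Return a minimizer $\hat\theta$ of $F$ subject to $X\hat\theta=p_{\hat t}$. From now on, condition on $y'$.

**Structure.** At $t=F(\theta)$, the set $\{f\le t\}$ contains $\mu$, so $\langle\bar m-p_t,\mu-p_t\rangle\le0$. The Gaussian tail bound shows that (8) holds at this $t$ with probability at least $1-\alpha$. On that event, $F(\hat\theta)\le\hat t\le F(\theta)$.

**Performance.** At $t=\hat t$, inequality (8) gives
$$\|p_t-\mu\|^2-\|\bar m-\mu\|^2=2\langle\bar m-p_t,\mu-p_t\rangle-\Delta_t^2\le4v\ell+Z_t,$$
where $Z_t=2\langle p_t-\bar m,\,y''-\mu\rangle-\Delta_t^2/2$. Here we used $2\sqrt{2v\ell}\,\Delta-\Delta^2/2\le4v\ell$.

For $t<t'$, the point $p_t$ lies in $\{f\le t'\}$. The projection inequality then gives
$$\|p_t-p_{t'}\|^2\le\Delta_t^2-\Delta_{t'}^2 .$$
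Let $\mathsf B$ be a standard Brownian motion. The process $Z_t$ has the same mean as $2\sqrt v\,\mathsf B(\Delta_t^2)-\Delta_t^2/2$, and its increment variances are no larger. By Sudakov–Fernique,
$$\mathbb E\sup_tZ_t\le\mathbb E\sup_{x\ge0}\big(2\sqrt v\,\mathsf B(x)-x/2\big)=4v .$$
The refit therefore adds at most $4v(\ell+1)$ to the risk in (7). ∎
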